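# Power-law upcrossing rates and a cube-root law for a long dendrite with Gaussian synaptic conductances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite passive dendrite receiving filtered Gaussian excitatory and inhibitory conductances at constant rates is analysed with the product of voltage and conductance fluctuations retained. A steady state exists if the mean conductance exceeds a noise-induced growth rate, and the voltage diverges if it is smaller. In the steady state, the voltage tail and the upcrossing rate both decay with the threshold $u$ as $u^{-p_*+o(1)}$. For $K\to\infty$ synapses of amplitude $a$, with $1/K\le a\le1$, the exponent is found in closed form to leading order and scales as $(Ka^3)^{-1/2}$. Adding synapses of fixed amplitude therefore makes the absolute voltage moment of any given positive order infinite, unlike in an isopotential neuron. In the same limit, the Gaussian approximation to the upcrossing rate is nevertheless asymptotically exact for thresholds within a fixed number of its standard deviations.

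## I. Introduction

Synapses act by changing conductances, so their fluctuations multiply the voltage. Analytical work usually discards the product of conductance and voltage fluctuations [1]. This makes the voltage Gaussian and brings threshold crossing within reach of Rice's formula [2]. Gowers and Richardson [3] carried this through for an infinite dendrite with distributed drive. There the discarded term is not obviously harmless, because the drive is white in space. With the parameters and $20\,\mu$m grid of Ref. [3], the total conductance of a compartment is negative about a fifth of the time. We ask whether the full model has a steady state, whether its moments exist, and what its upcrossing rate is.

The closest work concerns isopotential cells. Lindner and Longtin [4] found the exact condition for a finite mean voltage and, in the white-noise limit, for each higher moment. Power tails caused by random damping are classical in finite dimensions [5]. Majda and Tong [6] proved them for damping driven by a diffusion, and raised the extension to stochastic partial differential equations. For spatial equations without forcing, moment growth rates are known when the noise is white in time [7], and the strong-coupling theory of the polaron [8,9] treats exponential time correlations. We know of no result on the steady-state tail or crossing rate of the driven cable, whose forcing takes both signs and is correlated with the damping.

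We first identify the mean propagator of the dendrite with a one-dimensional polaron and bound its moment growth rates at every positive order. We then show that these rates govern the steady state and its upcrossings, and evaluate them in the many-synapse limit. Proofs are given in the appendices.

## II. Model

The model of Ref. [3], with $s=\mathrm e,\mathrm i$ and $x\in\mathbb R$, is

$$\partial_tV=\alpha_\ell(E_\ell-V)+\sum_sH_s(E_s-V)+D\partial_x^2V,\qquad \tau_s\partial_tH_s=\alpha_s-H_s+\sigma_s\eta_s. \tag{1}$$

The $\eta_s$ are independent space-time white noises and $\sigma_s^2=\alpha_s\lambda_s$. Throughout, $\alpha_\ell,\alpha_s,\lambda_s,\tau_s,D$ are positive constants, $E_{\rm e}>E_{\rm i}$, and the conductances are stationary. Put

$$1/\tau_v=\alpha_\ell+\alpha_{\rm e}+\alpha_{\rm i},\qquad \lambda_v^2=D\tau_v,\qquad \sigma^2=\sigma_{\rm e}^2+\sigma_{\rm i}^2,\qquad \bar V=\tau_v\Big(\alpha_\ell E_\ell+\sum_s\alpha_sE_s\Big).$$

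With $v=V-\bar V$, $h_s=H_s-\alpha_s$ and $\mathcal E_s=E_s-\bar V$, Eq. (1) becomes

$$\partial_tv=D\partial_x^2v-v/\tau_v-hv+f,\qquad h=\sum_sh_s,\qquad f=\sum_s\mathcal E_sh_s. \tag{2}$$

The covariance of $h$ is $\delta(x)\Gamma(t)$, where $\Gamma=\Gamma_{\rm e}+\Gamma_{\rm i}$ and $\Gamma_s(t)=\sigma_s^2e^{-|t|/\tau_s}/2\tau_s$.

Dropping $hv$ gives the Gaussian approximation $v^G$. With $x_s=\tau_s/(\tau_s+\tau_v)$, its steady state has [3]

$$\langle (v^G)^2\rangle=\sum_s\frac{\mathcal E_s^2\sigma_s^2\tau_v}{4\lambda_v}(1-\sqrt{x_s}),\qquad \langle(\dot v^G)^2\rangle=\sum_s\frac{\mathcal E_s^2\sigma_s^2\tau_v}{4\lambda_v\tau_s^2}\sqrt{x_s}, \tag{3}$$

and crosses the level $u=V_{\rm th}-\bar V$ from below at the rate

$$r^G_{\rm uc}(u)=\frac1{2\pi}\sqrt{\frac{\langle(\dot v^G)^2\rangle}{\langle (v^G)^2\rangle}}\;e^{-u^2/2\langle (v^G)^2\rangle}. \tag{4}$$

To retain $hv$, let $B$ be a Brownian motion with generator $D\partial_x^2$. Averages over $B$ started at $x$ are written $\mathbf E_x$, while $\langle\cdot\rangle$ and $\mathbb P$ refer to the synaptic noise. Let $A_r=\int_0^rh(B_{r'},t-r')\,dr'$, and define $F_r$ in the same way from $f$. The solution started from $v=0$ at time $t-T$ is given by the Feynman–Kac formula

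$$v_T(x,t)=\mathbf E_x\int_0^Te^{-r/\tau_v-A_r}\,dF_r. \tag{5}$$

We take this as the meaning of Eq. (2). It is the limit obtained by smoothing the noise in space and then removing the smoothing (Appendix A; compare Ref. [10]).

## III. Growth rates

The fluctuations amplify a uniform disturbance by the factor $Z_T=\mathbf E_0e^{-A_T}$. Its mean is

$$\langle Z_T\rangle=\mathbf E_0e^{S},\qquad S=\int_0^Tdr\int_0^rdr'\,\Gamma(r-r')\,\delta(B_r-B_{r'}). \tag{6}$$

This is Feynman's path integral [8] for a one-dimensional polaron, with the synaptic decay rates $1/\tau_s$ as phonon frequencies. The dimensionless couplings are $b_s=\sigma_s^2\sqrt{\tau_s/D}$. The weak-coupling energy and Pekar's strong-coupling energy [9] suggest the quantities

$$\gamma_1=\sum_s\frac{b_s}{4\tau_s},\qquad g_0(p)=\sup_{\int\psi^2=1}\int\Big(\frac{p\sigma^2}2\psi^4-D\psi'^2\Big)dx=\frac{p^2\sigma^4}{48D}. \tag{7}$$

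The supremum follows from Sz.-Nagy's inequality $\int\psi^4\le(\frac13\int\psi'^2)^{1/2}$ for normalised $\psi$ [11]. It is attained at $\psi\propto\operatorname{sech}(p\sigma^2x/4D)$.

**Theorem 1.** *For every $p>0$ the limit $g(p)=\lim_{T\to\infty}(pT)^{-1}\log\langle Z_T^p\rangle$ exists, and $pg(p)$ is convex. Also $T^{-1}\log Z_T$ converges in mean to $\gamma=g(0+)$. Let $\gamma(\beta)$ be this rate when $h$ is replaced by $\beta h$, $\beta>0$. Then for $0<\theta<1$,*

$$g_0(p)\le g(p)\le\frac{g_0(p)}{1-\theta}+\theta\,\gamma(1/\theta). \tag{8}$$

*Moreover $\gamma(\beta)\to\infty$ as $\beta\to\infty$ and, with an absolute constant $C$,*

$$\gamma(\beta)\le\min\Big\{\beta^2\gamma_1+\frac{\beta^4\sigma^4}{16D},\ \ C\beta^{3/2}\sum_s\frac{b_s^{3/4}}{\tau_s}\Big\}. \tag{9}$$

At high presynaptic rates the moment growth rates thus increase at least quadratically in the rates, and the typical growth rate $\gamma$ sublinearly. The damping $1/\tau_v$ increases linearly and falls between them.

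## IV. Steady-state properties

Let $r_{\rm uc}(u)$ be the mean number of upcrossings of $u$ per unit time by the steady-state voltage $v(0,t)$ of the full model.

**Theorem 2.** *(i) Suppose $\gamma\tau_v<1$. Then $v_T$ converges almost surely and locally uniformly to a stationary field $v$, and $r_{\rm uc}(u)$ is finite for every $u$. The equation $g(p)=1/\tau_v$ has a unique positive root $p_*$, and*

$$\mathbb P(\pm v>u)=u^{-p_*+o(1)},\qquad r_{\rm uc}(\pm u)=u^{-p_*+o(1)}\qquad(u\to\infty). \tag{10}$$

*In particular $\langle|v|^p\rangle$ is finite for $0<p<p_*$ and infinite for $p>p_*$.*

*(ii) If $\gamma\tau_v>1$, then $|v_T(0,0)|\to\infty$ in probability.*

The exponent does not depend on the reversal potentials. Setting $p=p_*$ in Eq. (8) gives

$$(1-\theta)\big[1-\tau_v\theta\gamma(1/\theta)\big]\le\Big(\frac{p_*}{p_0}\Big)^2\le1,\qquad p_0=\frac{4\sqrt3\,\lambda_v}{\tau_v(\alpha_{\rm e}\lambda_{\rm e}+\alpha_{\rm i}\lambda_{\rm i})}. \tag{11}$$

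The fluctuation used to prove $p_*\le p_0$ is a long-lived conductance well, $h=-(6/\tau_v)\operatorname{sech}^2(\sqrt3\,x/\lambda_v)$.

The parameters of Fig. 1 in Ref. [3] give $1/\tau_v=41.6$ Hz, $\gamma_1<2.01$ Hz and $\sigma^4/16D<0.033$ Hz. A steady state therefore exists, and Eqs. (9) and (11) with $\theta=0.28$ give $46<p_*<62$.

## V. Many-synapse limit

Multiplying the number of synapses by $K$ and their amplitude by $a$ multiplies the mean drive by $Ka$ and the noise intensity by $Ka^2$. We therefore set

$$\alpha_s=Ka\,\alpha_s^0,\qquad\lambda_s=a\,\lambda_s^0,\qquad 1/K\le a\le1, \tag{12}$$

with all other parameters fixed. This range runs from fixed mean conductance to fixed amplitude. Throughout it, $p_0$ is within constant factors of $(Ka^3)^{-1/2}$.

**Theorem 3.** *Under the scaling (12), the following hold as $K\to\infty$, uniformly in $a$.*

*(i) For large $K$ we have $\gamma\tau_v<1$, and $p_*=p_0\,[1-O(K^{-1/6})]$.*

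*(ii) For each fixed $z_0>0$, $r_{\rm uc}(u)/r_{\rm uc}^G(u)\to1$ uniformly over $|u|\le z_0\langle(v^G)^2\rangle^{1/2}$.*

The amplitude $a\sim K^{-1/3}$ is thus critical. If $Ka^3\to0$, each moment is eventually finite. If $Ka^3\to\infty$, each absolute moment of positive order is eventually infinite, and even the mean voltage is undefined. By part (ii), Eq. (4) remains correct although the full model then has no variance for Eq. (3) to approximate.

The effect requires spatial extent. In the isopotential model of Ref. [3], with noise intensities $\alpha_s\kappa_s$, the amplification is log-normal and $g(p)=p\sum_s\alpha_s\kappa_s/2$. The root of $g(p)=1/\tau_v$ then exceeds $2/\max_s\kappa_s$ at all rates, in agreement with Ref. [4]. In both models the root has the order of the number of synaptic events integrated in one time constant. That number is $K\tau_v\sim1/a$ for the point neuron, but $K\tau_v\lambda_v\sim(Ka^3)^{-1/2}$ for the dendrite, where added input also shortens $\lambda_v$.

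Stability can also be re-entrant. By Theorem 1, multiplying both $\lambda_s$ by a large factor produces case (ii) of Theorem 2. From there, the steady state is restored by scaling both rates far enough down, by Eq. (9), or far enough up, by Theorem 3.

## VI. Discussion

The power tail and the instability are properties of Gaussian conductances. With non-negative conductances the voltage stays between the extreme reversal potentials. The results therefore describe the range of validity of a model and do not predict large excursions in real dendrites. At the parameters of Ref. [3] the low moments are safe, and $p_0$ falls to 2 only when the rates are nearly 400 times larger.

Equation (10) determines the exponent but not a prefactor. The boundary cases $\gamma\tau_v=1$ and $p=p_*$ are not decided, and only the infinite homogeneous dendrite has been treated.

Finally, the rates were held constant. Theorem 3 justifies the steady-state upcrossing rate of Ref. [3] in the many-synapse limit, but not its $1/\sqrt{i\omega}$ response. The conditional Rice formula of Appendix C may be a starting point for that problem.

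## APPENDIX A. Short-time estimates

Unless $D$ is displayed or other units are stated, we set $D=\tau_v=1$. Write

$$\varepsilon^2=\Gamma(0),\qquad \nu=\max_s\tau_s^{-1/2},\qquad I_j=[j-\tfrac12,j+\tfrac12],\qquad \|X\|_q=\langle|X|^q\rangle^{1/q},$$

and let $\Phi_t$ be the heat kernel.

A family of non-negative random variables is *tame* if each of its moments is bounded over the family. The letter $R$ denotes a member of a tame family and, like the constants $c,C$, may change from line to line. Finite sums and products of tame variables are tame. If $(R_\iota)_{\iota\in\mathbb Z^d}$ is tame, summing $q$th powers for large $q$ shows that

$$R_\iota\le(1+|\iota|)R\quad\text{for all }\iota,\text{ with a single tame }R. \tag{A1}$$

Calculations involving delta functions are made with the noise smoothed in space by a heat kernel. The bounds are uniform in the smoothing.

### Exponential moments

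We use the martingale method of Bley and Thomas [12]. In Eq. (6), $\mathbf ES\le T\int_0^\infty\Gamma(t)\Phi_t(0)\,dt=\gamma_1T$, and the Clark–Ocone formula gives

$$S-\mathbf ES=\int_0^T\rho_t\,dB_t,\qquad\rho_t=\int_0^tdr'\int_t^Tdr\,\Gamma(r-r')\,\Phi'_{r-t}(B_t-B_{r'}).$$

Here $\Gamma(r-r')\le\Gamma(t-r')$, $\int_0^\infty\Gamma=\sigma^2/2$ and $\int_0^\infty|\Phi_r'(x)|\,dr\le1/2D$. Hence $|\rho_t|\le\sigma^2/4D$, and for real $\beta$

$$\mathbf E\langle e^{\beta A_T}\rangle=\mathbf Ee^{\beta^2S}\le\exp\big[T(\beta^2\gamma_1+\beta^4\sigma^4/16D)\big]. \tag{A2}$$

The action $S$ increases with $\Gamma$, and $\Gamma(t)\le\varepsilon^2e^{1-t/T}$ on $[0,T]$. Applying Eq. (A2) to this larger kernel gives

$$\mathbf E\langle e^{\beta A_T}\rangle\le\exp\big[C(1+\beta^4\varepsilon^4T^3)\big]. \tag{A3}$$

### One time step

Let $w(x,y,t)=\mathbf E[e^{-A_1}\mid B_0=x,B_1=y]$, and let $v_T^G$ be Eq. (5) with $A$ omitted.

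**Lemma 1.** *The moment bounds below depend only on upper bounds for $\varepsilon$, $\nu$, $|\mathcal E_s|$ and $\beta>0$.*

*(a) For fixed $t$, and $x,y$ ranging over any unit intervals, $\sup|w^{\pm1}-1|\le\varepsilon R$. For $x,t$ ranging over any unit intervals and $T\le2$,*

$$\sup\mathbf E_x\max_{r\le2}e^{\beta|A_r|}\le1+\varepsilon R,\qquad\sup|v_T|\le\varepsilon R,\qquad\sup|v_T-v_T^G|\le\varepsilon^2R.$$

*(b) For fixed $x,y$, the processes $w$ and $v_1$ are locally absolutely continuous in $t$, and at each fixed $t$*

$$|\dot w|+|\dot v_1|\le\varepsilon\nu R,\qquad|\dot v_1-\dot v_1^G|\le\varepsilon^2\nu R.$$

*Proof of (a).* Write the path as $x+b_r$ with $b$ a Brownian motion, or as $x+r(y-x)+b_r$ with $b$ a bridge. For a bounded deterministic $\chi$ and an interval $J$ of length $\Delta\le2$,

$$\Big(\mathbf E\Big|\int_J\chi(r)e^{ikb_r}dr\Big|^q\Big)^{1/q}\le C_q\sup|\chi|\,\min(\Delta,\Delta^{1/2}/|k|). \tag{A4}$$

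Indeed, for Brownian motion the conditional mean at the start of $J$ is at most $\sup|\chi|\min(\Delta,k^{-2})$, and the Clark–Ocone integrand is at most $\sup|\chi|/|k|$. Each half of the bridge, read from its endpoint, has bounded density with respect to Brownian motion.

Given the path, the integral of $h_s$ along it over $J$ is Gaussian with variance

$$\int\hat\Gamma_s(d\omega)\int\frac{dk}{2\pi}\Big|\int_Je^{i\omega(t-r)+ikB_r}dr\Big|^2.$$

The spectral measure satisfies $\int(1+|\omega|^{1/2})\hat\Gamma_s(d\omega)\le C\varepsilon^2$. Moving $(x,y,t)$ by $d\le1$ changes the inner integrand by a deterministic multiple of $e^{ikb_r}$, of squared modulus at most $Cd^{1/2}(|k|^{1/2}+|\omega|^{1/2})$. Also

$$\int(1+|k|^{1/2})\min(\Delta^2,\Delta/k^2)\,dk\le C\Delta^{5/4}.$$

By Eq. (A4) and Minkowski's inequality, under the joint law of path and noise the integral has $L^q$ norm at most $C_q\varepsilon\Delta^{5/8}$. Its change has norm at most $C_q\varepsilon\Delta^{5/8}d^{1/4}$. Kolmogorov's criterion shows that the $3/5$-Hölder norms in $r$ of $A/\varepsilon$ and $F/\varepsilon$, maximised over $(x,y,t)$, have all moments. Smoothing inserts a factor $e^{-d^2k^2}$, so the same estimate proves convergence as it is removed.

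The moments $\mathbf E\langle e^{\beta A_r}\rangle$ are bounded by Eq. (A3) for free paths. For the bridge $b$, apply the Cauchy–Schwarz inequality to its halves. Adding a deterministic function to $b$ can only reduce each moment of $S$, since these are integrals of Gaussian densities, which are largest at their mean. Kolmogorov's criterion, applied to $e^{\pm\beta A}$, now gives all moments of $\sup e^{\beta|A|}$.

The claims follow from $|e^A-1|\le|A|e^{|A|}$, Jensen's inequality for $1/w$, and Young's inequality for the integral in Eq. (5), which is defined because $3/5>1/2$.

*Proof of (b).* Let $X$ be a functional of the noise with Wiener-chaos kernels $\chi_n$, and let $X^d$ be its time shift by $d$. Let $\Theta$ shift only the first argument of a kernel, and set

$$\mathcal Q_z(X)=\sum_{n\ge1}nz^{n-1}n!\,\|(\Theta-1)\chi_n\|_{L^2}^2.$$

For $q\ge2$, the $L^q$ norm on the $n$th chaos is at most $q^{n/2}$ times the $L^2$ norm [13]. Shifting the $n$ arguments one at a time therefore gives $\|X^d-X\|_q\le C_q\mathcal Q_{2q}(X)^{1/2}$. For linear functionals $A,A'$ of the noise, the associated bilinear form is

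$$\mathcal Q_z(e^A,e^{A'})=[A,A']\,e^{\langle A^2\rangle/2+\langle A'^2\rangle/2+z\langle AA'\rangle},\qquad[A,A']=\langle(A^d-A)(A'^d-A')\rangle. \tag{A5}$$

For the integrals along two independent paths,

$$|[A,A']|\le\iint\delta(B_r-B'_{r'})\sum_s\big|2\Gamma_s(r-r')-\Gamma_s(r-r'+d)-\Gamma_s(r-r'-d)\big|\,dr\,dr'. \tag{A6}$$

The total variation of the measure $\Gamma_s''$ is $4\Gamma_s(0)/\tau_s$, so the sum has integral at most $4(\varepsilon\nu d)^2$ over the lag $r-r'$. At each fixed lag, the remaining integral of the delta function has bounded second moment. This holds because the maximum of the joint density of $(B_{r_1},B_{r_2})$ is integrable in $(r_1,r_2)$. The right side of Eq. (A6) thus has root mean square at most $C(\varepsilon\nu d)^2$. Averaging Eq. (A5) over both paths and using the exponential moments gives $\mathcal Q_z(w)\le C(\varepsilon\nu d)^2$.

For $v_1$, write $fe^{-A_r}=\partial_\zeta e^{\zeta f-A_r}|_{\zeta=0}$ with $f=f(B_r,t-r)$, and differentiate Eq. (A5) once for each path. Every term contains one bracket, at most two other covariances, and the exponential. Each of $f,f'$ occurs exactly once. Take absolute values of the kernels, extend the integrals $A_r,A'_{r'}$ to $[0,1]$, and integrate over $r,r'$. The bracket is then bounded by a multiple of the right side of Eq. (A6). Each other covariance is bounded by $C(S+S')$, where $S/\varepsilon^2$ has all moments. Hence $\mathcal Q_z(v_1)\le C(\varepsilon\nu d)^2$.

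The only term without a second covariance is the one containing $[f,f']$. For $v_1-v_1^G$ its coefficient is $e^{S_r+S'_{r'}+z\langle A_rA'_{r'}\rangle}-e^{S_r}-e^{S'_{r'}}+1$, with $S_r=\langle A_r^2\rangle/2$, and this also supplies a factor $S+S'$. So $\mathcal Q_z(v_1-v_1^G)\le C(\varepsilon^2\nu d)^2$.

Finally, $L^q$ is reflexive, so a bound $\|X^d-X\|_q\le Cd$ places $X$ in the domain of the generator of time shifts. Then $X(t)-X(0)=\int_0^t\dot X$ with $\|\dot X\|_q\le C$. ∎

## APPENDIX B. Growth rates

This appendix proves Theorem 1.

### Existence of the limits

Let $Y_n(i,j)\le M_n(i,j)\le U_n(i,j)$ be the infimum, mean and supremum over $x\in I_i$ of $\mathbf E_x[e^{-A_n};B_n\in I_j]$. Omitted arguments are $(0,0)$. Separating the first step and using Lemma 1(a),

$$Y_{n+1}(0,j)\ge M_n'(0,j)/R,\qquad U_{n+1}(0,j)\le\sum_ie^{-ci^2}R_iM_n'(i,j), \tag{B1}$$

where the prime denotes a unit time shift.

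The $Y$ are supermultiplicative along concatenated paths. They are also decreasing functionals of the white noise, so Harris's inequality makes them positively correlated. Thus

$$\|Y_{n+m}\|_p\ge\|Y_n(0,j)\|_p\,\|Y_m(j,0)\|_p.$$

Taking $j=0$ shows that $g(p)=\lim n^{-1}\log\|Y_n\|_p=\sup_n n^{-1}\log\|Y_n\|_p$ exists. It is finite by Eq. (A2) and non-decreasing, and $pg(p)$ is convex, so $g$ is continuous. Taking $m=n$ and using reflection symmetry gives $\|Y_n(0,j)\|_p\le e^{ng(p)}$.

Equation (B1) and Hölder's inequality now give $\|M_n(0,j)\|_p\le Ce^{ng(p')}$ for any $p'>p$. The Cauchy–Schwarz inequality and Eq. (A2) give the second bound $Ce^{Cn-cj^2/n}$. Use the second when $|j|/n$ is large and the first otherwise, and apply Eq. (B1) again. For every $p,\theta>0$ this yields

$$\|U_n(0,j)\|_p\le Ce^{n(g(p)+\theta)-c|j|}. \tag{B2}$$

For $p<1$, sums are estimated here and below by subadditivity of $p$th powers. With $n=\lfloor T\rfloor$ we have $Y_n/R\le Z_T\le\sum_jU_n(0,j)R_j$. Hence $M_n$ and $Z_T$ have the same moment growth rates as $Y_n$.

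### Upper bound

For a square-integrable pair $k=(k_{\rm e},k_{\rm i})$, let $W_k$ be the field $h$ obtained by putting $k$ in place of $\eta$. The synaptic filters have unit integral, so $\iint W_k^2\le\sigma^2|k|^2$. Displaying the conductance field as an argument, Hölder's inequality gives

$$\log M_n[h]\le\theta\log M_n\Big[\frac{h-W_k}\theta\Big]+(1-\theta)\log M_n\Big[\frac{W_k}{1-\theta}\Big].$$

By the $L^2$ energy inequality for the heat equation, the last term is at most

$$\int dt\sup_{\int\psi^2=1}\int\big[-W_k\psi^2-(1-\theta)D\psi'^2\big]dx\le\frac{|k|^2}{2p}+\frac{n\,g_0(p)}{1-\theta}.$$

The time integral is over the $n$ steps, and we used $|W_k|\psi^2\le W_k^2/2p\sigma^2+p\sigma^2\psi^4/2$.

The dual form of Talagrand's inequality [14] states that, for a standard Gaussian vector $\eta$ and integrable $\Psi$,

$$\log\big\langle\exp\inf_k[\Psi(\eta-k)+\tfrac12|k|^2]\big\rangle\le\langle\Psi\rangle.$$

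Apply it to $\Psi=p\theta\log M_n[h/\theta]$, with the noise projected on finitely many modes. Remove the projection by Fatou's lemma on the left and convexity of $\Psi$ on the right. With $\Lambda_n(\beta)=n^{-1}\langle\log M_n[\beta h]\rangle$, the result is

$$n^{-1}\log\|M_n\|_p\le\theta\Lambda_n(1/\theta)+g_0(p)/(1-\theta). \tag{B3}$$

The $\Lambda_n$ are convex and even. They are bounded below by $\Lambda_n(0)\ge-C$ and above through Eq. (A2), so they are locally Lipschitz uniformly in $n$. Jensen's inequality and Eq. (B3) give

$$\limsup_n\Lambda_n(1)\le g(0+)\le\theta\liminf_n\Lambda_n(1/\theta).$$

Letting $\theta\to1$ shows that $\Lambda_n(1)\to\gamma=g(0+)$. Likewise $\Lambda_n(\beta)\to\gamma(\beta)$, so Eq. (B3) gives the upper bound in Eq. (8).

For every $p>0$, the mean of $(n^{-1}\log M_n-\gamma)^+$ is asymptotically at most $g(p)-\gamma$. Hence $n^{-1}\log M_n\to\gamma$ in mean. The comparisons above transfer this to $Y_n$ and $Z_T$.

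### Lower bounds

Take the maximiser $\psi$ in Eq. (7), and shift the noise by $k_s=-p\sigma_s\psi^2$ during the $n$ steps. The Cameron–Martin formula and two uses of Jensen's inequality give

$$\log\|M_n\|_p\ge\log M_n[W_k]-|k|^2/2p,\qquad |k|^2=np^2\sigma^2\!\int\psi^4.$$

The field $W_k$ approaches $-p\sigma^2\psi^2$ uniformly and exponentially fast. So $n^{-1}\log M_n[W_k]$ tends to the top eigenvalue of $D\partial_x^2+p\sigma^2\psi^2$, which is at least $\int(p\sigma^2\psi^4-D\psi'^2)$. This proves $g\ge g_0$.

Restricting the path to $I_0$ at integer times and using Jensen's inequality gives

$$\gamma(\beta)\ge\iint_{I_0^2}\langle\log w[\beta h]\rangle\,dx\,dy-C.$$

The right side is convex and even in $\beta$. It is non-constant by the strict form of Jensen's inequality, and so tends to infinity.

### Strong noise

The following estimate adapts the fractional-moment method for directed polymers [15].

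**Lemma 2.** *Consider one synaptic type with coupling $b$, in units $D=\tau_s=1$. For an integer $N\ge\max(2,b^{2/3})$ and $p=1/4N$, we have $\langle Z_T^p\rangle\le N^{C(T+1)}$ with $C$ absolute.*

*Proof.* First, non-negative functionals $F_j$ of $h$ on consecutive unit time intervals satisfy

$$\Big\langle\prod_jF_j\Big\rangle\le\prod_j\|F_j\|_8. \tag{B4}$$

To see this, separate even and odd $j$ by the Cauchy–Schwarz inequality. Across each unit gap, the Ornstein–Uhlenbeck semigroup is a contraction from $L^2$ to $L^4$ [13]. Multiplication by $F_j^2$, followed by conditioning on the start of its interval, maps $L^4$ to $L^2$ with norm at most $\|F_j^2\|_4$. Iterating proves Eq. (B4).

Now classify paths by two integers for each unit time interval $j$: the cell $i_j$ in which it starts, and the maximal displacement $\rho_j\ge1$ during it, rounded up. A class has probability at most $\prod_jCe^{-c\rho_j^2}$. Given $(\rho_j)$ there are at most $\prod_j(2\rho_j+1)$ classes.

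Divide each interval into $N$ slots, truncated at $T$. Let $X_{jk}$ be the supremum of $\mathbf E_ye^{-2A}$ for slot $k$, over $|y-i_j|\le\rho_j+1$. By the Cauchy–Schwarz inequality and the Markov property, the class contributes at most

$$\prod_j\Big(Ce^{-c\rho_j^2}\prod_kX_{jk}^{1/2}\Big)$$

to $Z_T$. Rescaling a slot to unit duration gives $\varepsilon^2=bN^{-3/2}/2\le1$ and $\nu\le1$. Lemma 1(a) therefore gives $\langle X_{jk}\rangle\le C\rho_j\sqrt N$. For $F_j=\prod_kX_{jk}^{p/2}$, Hölder's inequality gives $\langle F_j^8\rangle\le C\rho_j\sqrt N$. Summing $p$th powers over classes and using Eq. (B4),

$$\langle Z_T^p\rangle\le\Big[C\sum_{\rho\ge1}\rho\,e^{-cp\rho^2}(\rho\sqrt N)^{1/8}\Big]^{\lceil T\rceil}\le N^{C(T+1)}.\qquad∎$$

The first bound in Eq. (9) is $\gamma\le g(1)$ combined with Eq. (A2). For one synaptic type it gives $\gamma\tau_s\le Cb^{3/4}$ when $b\le1$. When $b>1$, Lemma 2 gives $\gamma\tau_s\le CN\log N\le Cb^{3/4}$. The inequality

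$$Z_T[h]^2\le Z_T[2h_{\rm e}]\,Z_T[2h_{\rm i}] \tag{B5}$$

then gives the second bound in Eq. (9).

## APPENDIX C. Steady state and upcrossing rate

### Convergence

Assume $\gamma<1$. The convex function $p(g(p)-1)$ tends to zero at the origin, is negative for small $p$, and tends to infinity. It therefore has a unique positive root $p_*$, at which it changes sign.

The Markov property gives

$$v_{n+T}(x,0)-v_n(x,0)=e^{-n}\mathbf E_x[e^{-A_n}v_T(B_n,-n)].$$

For $x\in I_0$ and $T\le2$, this is bounded in modulus by $e^{-n}\sum_jU_n(0,j)R_{nj}$. By Eq. (B2), these bounds are summable in $L^p$ for $p<p_*$. A time $t\in[0,1]$ adds one initial step of duration $t$, which reaches $I_i$ with weight at most $e^{-ci^2}R_i$ by Lemma 1(a).

So $v_T\to v$ locally uniformly, and the supremum of $|v|$ over a unit space-time cell lies in $L^p$ for $p<p_*$. This proves the upper bound on the tails in Eq. (10). The same argument gives this moment bound for the local supremum in time of

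$$Q=\sum_{n\ge0}e^{-n}Z_n\ge1.$$

### The voltage and its rate of change

Put $w_j=w(x_j,x_{j+1},-j)$ and $J_n=v_1(x_n,-n)$. Define a random probability measure $\mu$ on finite sequences $(x_0=0,x_1,\dots,x_n)$, $n\ge0$, by the density

$$Q^{-1}e^{-n}\prod_{j<n}\Phi_1(x_{j+1}-x_j)\,w_j.$$

At $(x,t)=(0,0)$ we then have

$$v=Q\,\mu[J_n],\qquad\dot v=Q\,\mu\Big[\dot J_n+J_n\sum_{j<n}\dot w_j/w_j\Big], \tag{C1}$$

where the second identity is justified below. By Theorem 1 and Markov's inequality, there is $\theta>0$ such that

$$\mathbb P(Z_n>e^{(1-\theta)n})\le C_qn^{-q}\quad\text{for every }q. \tag{C2}$$

The tame bounds in the rest of this appendix depend only on the constants in Eq. (C2) and Lemma 1, on $E_{\rm e}-E_{\rm i}$, and on the ratios $\tau_{\rm e}/\tau_{\rm i}$ and $\sigma_{\rm e}/\sigma_{\rm i}$.

*Extent of the paths.* Let $L=1+n+\max_j|x_j|$. The $\mu$-probability of length $n$ is at most $\min(1,e^{-n}Z_n)$, whose mean decays faster than any power by Eq. (C2). For $1\le n\le l^{1/3}$, the mean $\mu$-probability of length $n$ together with $\max|x_j|>l$ is at most $Ce^{Cn^3-cl^2/n}$, by Eq. (A3). This decays faster than any power of $l$. Hence $\mu[L^q]$ is tame for every $q$.

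*Local factors.* Lemma 1(a) and Eq. (A1) give $|J_n|\le\varepsilon RL$. For $X_j=\dot w_j/w_j$, condition $\mu$ on $n$ and on all points except $x_j,x_{j+1}$, with $x_0$ always fixed. The conditional law is a Gaussian bridge or walk law, with expectation $\mathbf E'$, reweighted by a product $\Pi$ of at most three factors $w$. By Jensen's inequality, the conditional mean of $X_j^2$ is at most $\mathbf E'[X_j^2\Pi]\,\mathbf E'[\Pi^{-1}]$.

Let the neighbouring points move within their cells. The Gaussian density is dominated by a fixed function with bounded integral, and the factors $w^{\pm1}$ by their suprema over cells. By Lemma 1, the conditional mean is therefore at most $(\varepsilon\nu)^2$ times a tame variable indexed by $n$, $j$ and the neighbouring cells. Equation (A1) gives

$$\mu\Big[\sum_{j<n}X_j^2\Big]\le(\varepsilon\nu)^2R.$$

Conditioning on everything except $x_n$ gives $\mu[\dot J_n^2]\le(\varepsilon\nu)^2R$ in the same way. The Cauchy–Schwarz inequality now yields

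$$|v|\le\varepsilon QR,\qquad|\dot v|\le\varepsilon\nu QR. \tag{C3}$$

These bounds remain valid if the integrands in Eq. (C1) are replaced by their absolute values and multiplied by $L$. As functions of time, $Q$ is locally bounded and $R$ is locally integrable. Fubini's theorem therefore justifies termwise differentiation, and $v(0,t)$ is absolutely continuous with the derivative in Eq. (C1).

### Conditional Rice formula

Given the total conductance $h$, the voltage is linear in the remaining noise and so is a Gaussian process. A similar conditional structure is used in Ref. [6]. To bound the conditional standard deviation $s_h$ from below, let

$$k(x,t)=(1+|x|)^{-1}(1+|t|/\tau_{\rm e})^{-1}.$$

The shift $(k,-k)$ of $(h_{\rm e},h_{\rm i})$ leaves $h$ unchanged. Its squared Cameron–Martin norm is

$$\kappa^{-2}=\sum_s\sigma_s^{-2}\iint(k^2+\tau_s^2\dot k^2)\le C\varepsilon^{-2}.$$

Separating the noise along this direction gives

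$$v(0,t)=v^0(t)+\xi\,y(t),\qquad y(t)=\kappa(E_{\rm e}-E_{\rm i})\,\mathbf E_0\!\int_0^\infty e^{-r-A_r}k(B_r,t-r)\,dr>0, \tag{C4}$$

with $\xi$ standard normal and independent of $(v^0,h)$. The function $y$ is absolutely continuous, being the difference between the voltages for shifted and unshifted noise.

Expand $y(0)$ in unit steps as in Eq. (C1), and restrict the last step to paths that move by at most 1. By the Cauchy–Schwarz inequality, Lemma 1(a) and Eq. (A1), that step contributes at least $1/(RL^3)$. Since $\mu[L^{-3}]\ge1/\mu[L^3]$,

$$s_h\ge y(0)\ge\varepsilon Q/R. \tag{C5}$$

Upcrossings of $u$ by $v$ are upcrossings of $-\xi$ by the absolutely continuous function $X=(v^0-u)/y$. By Banach's indicatrix theorem, their number averaged over $\xi$ is $\int\dot X^+\phi(X)\,dt$, with $\phi$ the standard normal density. As a function of $u$, $\langle\dot X^+\phi(X)\mid h\rangle$ is a continuous density of the measure $\langle\dot v^+;v\in du\mid h\rangle$. Hence, for every $u$,

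$$r_{\rm uc}(u)=\langle r(u|h)\rangle,\qquad r(u|h)=\frac{\phi(z)}{s_h}\langle\dot v^+\mid v=u,h\rangle,\qquad z=\frac{u-\langle v\mid h\rangle}{s_h}. \tag{C6}$$

Write $\|\cdot\|_h$ for the conditional root mean square. Gaussian regression bounds the conditional mean of $\dot v^+$ in Eq. (C6) by $(2+|z|)\|\dot v\|_h$. Also $|u|\le(1+|z|)\|v\|_h$. Since $Q$ depends only on $h$, Eqs. (C3) and (C5) give, for each $p\ge0$,

$$|u|^p\,r(u|h)\le C_p\|v\|_h^p\,\|\dot v\|_h/s_h\le\nu(\varepsilon Q)^pR. \tag{C7}$$

Taking $p=0$ shows that $r_{\rm uc}$ is finite. Taking $p<p_*$ gives its upper bound in Eq. (10).

### Instability

The decomposition (C4) also holds for $v_T$, with the integral stopped at $T$, and then needs no assumption on $\gamma$. With $n=\lfloor T\rfloor-1$, it has $y(0)\ge e^{-n}Y_n/(nR)$. If $\gamma>1$, this tends to infinity in probability. Since $\mathbb P(|v^0+\xi y|\le\theta y)\le\theta$ for every $\theta>0$, Theorem 2(ii) follows.

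## APPENDIX D. Large excursions

It remains to prove the lower bounds in Eq. (10). Amplification alone does not fix the sign of an excursion. We therefore create a positive seed at small cost and then amplify it.

*Amplification.* Fix $p>p_*$. If $\mathbb P(e^{-n}Y_n\ge y)\le y^{-p}$ held for all $n$ and all $y\ge2$, the moments of $e^{-n}Y_n$ of orders in $(p_*,p)$ would be bounded. They are not, so the reverse inequality holds for some $n_0$ and $y_0\ge2$. Concatenate copies of this event using Harris's inequality. For every $y\ge2$ there is then $n\le C\log y$ with

$$\mathbb P(e^{-n}Y_n\ge y)\ge cy^{-p}. \tag{D1}$$

*The seed.* Because $E_{\rm e}\ne E_{\rm i}$, a deterministic shift of $(h_{\rm e},h_{\rm i})$ can change $(h,f)$ to $(h-W,f+P)$ for any $W,P$. Take both to be $1_{I_0}(x)$ times a piecewise linear function of time:

- for $P$, a tent of height $P_0$ on $[0,1]$;
- for $W$, a trapezoid supported on $[1,T]$ and equal to $W_0$ on $[2,T-1]$, where $T\ge3$.

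For fixed $P_0,W_0$, the squared Cameron–Martin norm of the shift is at most $CT$.

The shifted voltage is $\tilde v=v+P_0\chi_1+\chi_2$. Here $\chi_1,\chi_2$ start from zero at time 0 and solve Eq. (2) with conductance $h-W$ and sources $P/P_0$ and $Wv$, respectively. After time 1, $\chi_1$ has no source. Duhamel's formula and positivity of the propagator therefore give

$$|\chi_2(\cdot,T)|\le\Xi\,\chi_1(\cdot,T),\qquad\Xi=W_0\int_1^T\sup_{x\in I_0}\frac{|v(x,t)|}{\chi_1(x,t)}\,dt.$$

The Cauchy–Schwarz inequality in the Feynman–Kac formula gives $\chi_1\ge\chi_+^2/\chi_-$. Here $\chi_\pm$ have the same source as $\chi_1$, with conductances $-W/2$ and $-h$, respectively. For $1\le t\le T$, confining the path to $I_0$ after its first time unit gives $\chi_+\ge ce^{(W_0/2-C)t}$ on $I_0$. Equation (B2) and Lemma 1(a) give $\langle\sup_{I_0}\chi_-\rangle\le Ce^{Ct}$. The constants $C$ here do not depend on $W_0$, so we can fix $W_0$ such that

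$$\big\langle\sup_{I_0}1/\chi_1(\cdot,t)\big\rangle\le C'e^{-2t}\quad\text{uniformly in }T.$$

Also $\sup_{t\ge0}e^{-t}\sup_{I_0}|v|$ is almost surely finite, by Appendix C and the Borel–Cantelli lemma. Thus $\Xi$ is bounded in probability uniformly in $T$. We can therefore fix $P_0$ such that, for all $T\ge3$, the event

$$\mathcal S=\{\text{at time }T,\ \ \tilde v-v\ge0\text{ everywhere and }\tilde v-v\ge e^T\text{ on }I_0\}$$

has probability at least $1/2$. It depends only on the conductances up to time $T$.

*Joining the two events.* Fix $0<\theta<1/4$ and let $T=\lceil3\theta\log u\rceil$. Leave a gap of fixed integer length $l$ after $T$. Let $\mathcal G$ be the event in Eq. (D1) with $y=u^{1-\theta}$, on the interval from $T+l$ to $t_1=T+l+n=O(\log u)$.

Borell's reverse hypercontractivity [16] states that $\langle F(X)G(X')\rangle\ge\|F\|_{1-\varrho}\|G\|_{1-\varrho}$ for $F,G\ge0$, when $X,X'$ are standard Gaussian vectors whose coordinate pairs are independent with correlations in $[0,\varrho]$. Apply it to the conditional probabilities of $\mathcal S$ and $\mathcal G$ given the conductances at the two ends of the gap. By the Markov property,

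$$\mathbb P(\mathcal S\cap\mathcal G)\ge[\mathbb P(\mathcal S)\mathbb P(\mathcal G)]^{1/(1-\varrho)},\qquad\varrho=\max_se^{-l/\tau_s}.$$

Choose $p>p_*$ and $l$ so that $p_1=(1-\theta)p/(1-\varrho)<p_*$. Then $\mathbb P(\mathcal S\cap\mathcal G)\ge cu^{-p_1}$.

The transmission $e^{-l}Y_l$ across the gap has a tame reciprocal, so it is below $u^{-\theta}$ with probability $o(u^{-p_1})$. By Appendix C, the events $|v(0,0)|\ge u$ and $|v(0,t_1)|\ge u$ also have probability $o(u^{-p_1})$. For large $u$, it follows that with probability at least $u^{-p_*}$

$$\tilde v(0,0)<u,\qquad\tilde v(0,t_1)\ge u^{3\theta}u^{-\theta}u^{1-\theta}-u>u.$$

*Removing the shift.* Let $\mathcal U=\{v(0,0)<u<v(0,t_1)\}$. The Cameron–Martin density has $L^q$ norm at most $e^{CqT}$, with $C$ independent of $\theta$. Hölder's inequality with $q=\theta^{-1/2}$ gives, for large $u$,

$$u^{-p_*}\le\mathbb P(\mathcal U)^{1-\sqrt\theta}\,u^{C\sqrt\theta}.$$

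Both $\mathbb P(v>u)$ and $t_1r_{\rm uc}(u)$ are at least $\mathbb P(\mathcal U)$. Letting $\theta\to0$ proves the lower bounds at positive levels. Reversing the sign of $P$ treats negative levels, since upcrossings and downcrossings have equal rates. This completes the proof of Theorem 2.

## APPENDIX E. Many-synapse limit

Put $m=Ka\in[1,K]$, and write $\asymp$ for equality up to factors that are bounded uniformly in $K$ and $a$.

### Tail exponent

In the original units, $1/\tau_v\asymp m$ and $b_s\asymp am$. Equation (9) gives

$$\tau_v\theta\gamma(1/\theta)\le C\theta^{-1/2}(am)^{3/4}/m\le C\theta^{-1/2}K^{-1/4}.$$

Taking $\theta=1$ shows that $\gamma\tau_v\to0$. Taking $\theta=K^{-1/6}$ in Eq. (11) proves Theorem 3(i).

### Upcrossing rate

In units $D=\tau_v=1$,

$$\tau_s\asymp m,\qquad\nu\asymp m^{-1/2},\qquad\varepsilon^2\asymp am^{-1/2}\le K^{-1/2}.$$

Lemma 1 therefore holds uniformly. We check that Eq. (C2) also holds uniformly for large $K$, with $\theta=1/2$.

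*Short durations.* Let $n\le K^2$, so that $\varepsilon\le Cn^{-1/8}$. By Lemma 1(a), the probability that $\mathbf E_xe^{-A_1}>e^{1/4}$ for one of the $n$ steps and some $|x|\le n^3$ is at most $C_qn^4\varepsilon^q\le C_qn^{4-q/8}$. Otherwise, paths staying in that range contribute at most $e^{n/4}$ to $Z_n$. The remaining paths have mean contribution at most $Ce^{Cn^3-cn^5}$, by Eq. (A3).

*Long durations.* Let $n>K^2\ge m^2$. Lemma 2 and Eq. (B5) give

$$\langle Z_n^p\rangle\le\exp[C(n/m+1)\log(2+m)]\quad\text{for some }p\asymp m^{-2/3}.$$

If $m$ exceeds a constant $m_0$, Markov's inequality gives $\mathbb P(Z_n>e^{n/2})\le e^{-cnm^{-2/3}}\le e^{-cn^{2/3}}$. If $m\le m_0$, then $a\le m_0/K$, and Eq. (A2) gives $\langle Z_n\rangle\le e^{n/4}$ for large $K$.

The variables $R$ in Eqs. (C3), (C5) and (C7) are therefore tame uniformly in $K$ and $a$. By Eqs. (C2) and (A3), $Q$ is bounded in probability.

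*Comparison with the Gaussian model.* By Lemma 1, for fixed $n$ the length-$n$ terms of Eq. (C1) differ from those of $v^G$ and $\dot v^G$ by $O(\varepsilon^2)$ and $O(\varepsilon^2\nu)$ in mean. By the remark after Eq. (C3), the terms with $n\ge N$ total at most $\varepsilon QR/N$ and $\varepsilon\nu QR/N$. The corresponding Gaussian remainders have mean modulus $O(\varepsilon e^{-N})$ and $O(\varepsilon\nu e^{-N})$. Hence

$$\frac{v-v^G}\varepsilon\to0,\qquad\frac{\dot v-\dot v^G}{\varepsilon\nu}\to0\qquad\text{in probability}.$$

These differences are Gaussian given $h$, so their conditional root mean squares also tend to zero in probability.

By Eq. (C6), $r(u|h)/\nu$ is a function of $u/\varepsilon$ and of the conditional means and covariances of $(v/\varepsilon,\dot v/\varepsilon\nu)$. It is continuous wherever $s_h>0$. These conditional moments and $\varepsilon/s_h$ are bounded in probability, by Eqs. (C3) and (C5). Along any sequence with $K\to\infty$ and $u/\varepsilon$ bounded, it follows that

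$$[r(u|h)-r^G(u|h)]/\nu\to0\quad\text{in probability}.$$

Equation (C7) with $p=0$ contains no factor $Q$, so $r(u|h)/\nu$ is uniformly integrable however heavy the voltage tail is. The same argument with $A$ omitted applies to $r^G(u|h)/\nu$. Thus $r_{\rm uc}(u)-r_{\rm uc}^G(u)=o(\nu)$.

Finally, $\mathcal E_{\rm e}^2+\mathcal E_{\rm i}^2\asymp1$, so Eq. (3) gives $\langle(v^G)^2\rangle\asymp\varepsilon^2$ and $\langle(\dot v^G)^2\rangle\asymp\varepsilon^2\nu^2$. Hence $r_{\rm uc}^G(u)\asymp\nu$ on the stated range of thresholds, which proves Theorem 3(ii).

## References

[1] M. J. E. Richardson and W. Gerstner, Neural Comput. **17**, 923 (2005).

[2] S. O. Rice, Bell Syst. Tech. J. **24**, 46 (1945).

[3] R. P. Gowers and M. J. E. Richardson, Phys. Rev. Research (2023), arXiv:2304.08353.

[4] B. Lindner and A. Longtin, Neural Comput. **18**, 1896 (2006), arXiv:q-bio/0501038.

[5] H. Kesten, Acta Math. **131**, 207 (1973); C. M. Goldie, Ann. Appl. Probab. **1**, 126 (1991).

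[6] A. J. Majda and X. T. Tong, arXiv:1805.05615.

[7] M. Kardar, Nucl. Phys. B **290**, 582 (1987); S. Das and L.-C. Tsai, Ann. Inst. H. Poincaré Probab. Stat. **57**, 778 (2021).

[8] R. P. Feynman, Phys. Rev. **97**, 660 (1955).

[9] M. D. Donsker and S. R. S. Varadhan, Commun. Pure Appl. Math. **36**, 505 (1983); E. H. Lieb and L. E. Thomas, Commun. Math. Phys. **183**, 511 (1997). For one dimension, see E. P. Gross, Ann. Phys. **99**, 1 (1976).

[10] Y. Hu, J. Huang, D. Nualart and S. Tindel, Electron. J. Probab. **20**, no. 55 (2015).

[11] B. Sz.-Nagy, Acta Sci. Math. (Szeged) **10**, 64 (1941).

[12] G. A. Bley and L. E. Thomas, arXiv:1512.00356.

[13] E. Nelson, J. Funct. Anal. **12**, 211 (1973); S. Janson, *Gaussian Hilbert Spaces* (Cambridge, 1997), Chap. 5. Estimates like Eq. (B4) go back to F. Guerra, L. Rosen and B. Simon, Ann. Math. **101**, 111 (1975).

[14] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996); S. G. Bobkov and F. Götze, J. Funct. Anal. **163**, 1 (1999).

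[15] F. Comets and V. Vargas, ALEA **2**, 267 (2006).

[16] C. Borell, Math. Z. **180**, 225 (1982); E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and B. Sudakov, Israel J. Math. **154**, 299 (2006).
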